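# Logarithmic Response of Diluted Excitable Lattices at Criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of excitable elements are usually expected to obey Stevens' power law at their critical point. We prove that a different law holds for the Kinouchi–Copelli automaton, with any number $n\ge3$ of states, on randomly diluted lattices of dimension at least two, provided that each remaining bond fails to transmit with a sufficiently small positive probability. The onset of activity is then exactly the percolation threshold. Below it, the response $F$ to a weak stimulus of rate $r$ lies between two powers of $r$, whose exponents tend to zero as the threshold is approached. At the threshold, $F$ decays more slowly than every power of $r$. For site dilution of the triangular lattice we obtain $F=[\ln(1/r)]^{-5/91+o(1)}$, and for bond dilution of $\mathbb Z^d$, $d\ge11$, the exponent is $1/2$. A Stevens-type regime and a Fechner-type regime thus occur in one model. The dynamics is not monotone, and the proof rests on re-entrant waves that re-ignite one another.

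*Keywords:* Excitable media, Dynamic range, Weber–Fechner law, Percolation, Re-entry, Cellular automata

---

Two descriptions of sensation have competed for more than a century. For Fechner, the natural variable was the logarithm of the stimulus. For Stevens, sensation grew as a power $S^m$ of the stimulus $S$ [1]. The difference matters most for weak signals: under a logarithmic law, a modest change in response can stand for an enormous change in intensity.

Excitable media offer a microscopic route to such laws [2]. Kinouchi and Copelli found that a random network of excitable automata has its largest dynamic range at a phase transition, where $m=1/2$ [3]. They expected smaller exponents in low-dimensional networks. They also announced a strong peak at the percolation threshold when bonds are either present or absent. Later work treated heterogeneous networks [4] and found small exponents in dendritic trees and coupled lattices [5]. Logarithm-like curves appear in these simulations over limited ranges [2,5], while the weak-stimulus behaviour at criticality is described by a power law.

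Another possibility is known for the contact process, which has no refractory period. Quenched disorder produces slow relaxation there [6]. Vojta and Lee predicted that, at the percolation threshold of a diluted lattice, time and external field enter only through their logarithms, with exponents borrowed from percolation [7]. The form of the law proved below is theirs. Rigorous results for the diluted contact process are discussed by Durrett [8], and exponential lifetimes on general finite graphs were obtained in [9]. These results use monotonicity: adding activity never does harm.

Refractory elements lack this property. Waves annihilate, an extra stimulus can extinguish a cluster, and on a cluster without loops all activity soon ends, however large the cluster is. Survival theorems exist for related models with random recovery, in the plane [10] and on random networks [11]. We know of none that determines a critical response on a lattice.

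Here we do so for the automaton of [3]. A transmission failure on a loop can leave behind a circulating wave, and another failure can remove it. While it lasts, this wave drives the neighbouring loops. We show that a typical cluster of $s$ elements stores activity in this way for a time $\exp(s^{1-o(1)})$. A stimulus of rate $r$ therefore recruits the clusters larger than about $\ln(1/r)$.

In the model, each site of a lattice carries an element with states $0$ (rest), $1$ (excited) and $2,\dots,n-1$ (refractory), where $n\ge3$. We consider two kinds of dilution:

- On $\mathbb Z^d$, $d\ge2$, each bond is present independently with probability $p$.
- On the triangular lattice ($d=2$), each site is selected independently with probability $p$, and a bond is present when both its ends are selected.

The bonds are fixed in time, and distances are measured along present bonds unless stated otherwise.

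At each step, each site is stimulated with probability $\lambda=1-e^{-r}$, and each present bond *fails* in each direction with probability $\eta$. These coins are all independent. A resting site becomes excited, or *fires*, if it is stimulated or if an excited neighbour transmits to it without failure. Every other nonzero state increases by one modulo $n$. In the notation of [3], $p_{ij}\in\{0,1-\eta\}$. Two firings of one site are at least $n$ steps apart.

We start from rest and average the probability that the origin is excited over the bonds and over a long time. The response $F(r)$ denotes either the lower or the upper limit of this time average; all statements hold for both. Let $\mathcal C$ be the cluster of the origin, let $p_c$ be the percolation threshold, and put

$$\pi_p(s)=\mathbb P(|\mathcal C|\ge s),\qquad \theta(p)=\pi_p(\infty),\qquad \chi(p)=\mathbb E|\mathcal C|,\qquad \Gamma=\ln(1/r).$$

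**Theorem.** *Fix $n\ge3$, one of the lattices above, and $p_0>0$ with $p_0<p_c<1-p_0$. There is $\eta_0>0$ with the following property. For $0<\eta\le\eta_0$ and $0<\varepsilon<1/2$ there are $c,r_0,s_0>0$ such that, for all $p\in[p_0,1-p_0]$:*

*(a) If $r\le r_0$, then $F(r)\le\pi_p(c\Gamma)+r^{1/2}$.*

*(b) If $r\le r_0$ and $\pi_p(\Gamma^{1+\varepsilon})\ge\Gamma^{-1/\varepsilon}$, then $F(r)\ge c\,\pi_p(\Gamma^{1+\varepsilon})^{1+\varepsilon}$.*

*(c) If $s\ge s_0$ and $\mathbb P(|\mathcal C|=s)\ge s^{-3}$, then $\limsup_{r\to0}\ln F(r)/\ln r\le s^{-1+\varepsilon}$.*

Parts (a) and (b) say that the response curve is essentially the cluster-size distribution, read at the logarithm of the stimulus. To draw the consequences we use the following facts about percolation.

- For $p<p_c$, $\pi_p(s)$ decays exponentially, and $\chi(p)\to\infty$ as $p\uparrow p_c$ [12].
- At $p_c$, $\mathbb E[1-e^{-h|\mathcal C|}]\ge c\sqrt h$ for small $h$ [12]. The left side is at most $\pi_{p_c}(s)+hs$, so $\pi_{p_c}(s)\ge c'/s$.
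- On the triangular lattice, $\pi_{p_c}(s)=s^{-5/91+o(1)}$ and $\theta(p)=(p-p_c)^{5/36+o(1)}$ [13].
- On $\mathbb Z^d$, $d\ge11$, $\pi_{p_c}(s)\asymp s^{-1/2}$ and $\theta(p)\asymp p-p_c$ [14].

Under the assumptions of the theorem, there are then three regimes.

*Below the threshold,* (a) gives $\liminf_{r\to0}\ln F/\ln r>0$. When $\chi\ge4$, some $s\ge\chi/2$ has $\mathbb P(|\mathcal C|=s)\ge s^{-3}$, since otherwise $\chi<\chi/2+\sum_s s^{-2}$. By (c), the Stevens exponent, in its upper or lower version, is at most $\chi(p)^{-1+o(1)}$ as $p\uparrow p_c$. It is thus positive for $p<p_c$ and vanishes at the transition.

*At the threshold,* $F(r)\ge[\ln(1/r)]^{-1-o(1)}$ in every dimension $d\ge2$. More precisely, as $r\to0$,

$$F(r)=\begin{cases}[\ln(1/r)]^{-5/91+o(1)}&\text{on the triangular lattice},\\[2pt] [\ln(1/r)]^{-1/2+o(1)}&\text{on }\mathbb Z^d,\ d\ge11.\end{cases}\tag{1}$$

*Above the threshold,*

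$$c\,\theta(p)^{1+\varepsilon}\le\liminf_{r\to0}F(r)\le\limsup_{r\to0}F(r)\le\theta(p).\tag{2}$$

Activity therefore sets in exactly at $p_c$. The order-parameter exponent is $5/36$ on the triangular lattice and $1$ for $d\ge11$.

For $p\le p_c$, let $r_x=\inf\{r:F(r)\ge x/n\}$, and define the dynamic range $\Delta_x=10\log_{10}(r_{1-x}/r_x)$. The usual convention is $x=0.1$. Every element fires at least as often as an isolated one, and isolated elements have positive density. Hence $r_{1-x}$ lies between a constant and $C\ln(1/x)$ for small $x$. As $x\to0$ we obtain $\Delta_x=O(\ln(1/x))$ for every fixed $p<p_c$, whereas on the triangular lattice

$$\Delta_x=x^{-91/5+o(1)}\ \text{dB}\qquad\text{at }p=p_c .$$

We now prove the theorem. Part (a) is short. Let $z$ be the lattice degree and consider a cluster of $k$ sites. At each step, all its directed bonds fail with probability at least $\eta^{zk}$. A site can be excited only if the cluster has been stimulated at or after the last such step (or since time $0$, if there was none). This has probability at most $\lambda k\eta^{-zk}$. For $k\le\Gamma/(4z\ln(1/\eta))$ and small $r$, the bound is below $r^{1/2}$, which proves (a).

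For the lower bounds we assume $\lambda\le\eta$. Until the end of Lemma 6, the constants $c,C$ depend only on $n$, the lattice and $p_0$, and $\eta$ is sufficiently small.

The basic object is a *ring*: a cycle $u_0,u_1,\dots,u_\ell=u_0$ whose *root* $u_0$ has degree three and whose other sites have degree two. We take $\ell=4n$ on $\mathbb Z^d$ and $\ell=6n$ on the triangular lattice. Distinct rings are disjoint. A *fault* of a ring is a failure of one of its directed bonds, or a stimulus at a site other than the root. The root may receive arbitrary input.

We use the classical winding number [15]. The bond $u_iu_{i+1}$ is *coherent* if the state of $u_{i+1}$ minus that of $u_i$ is congruent modulo $n$ to some $d_i\in\{-1,0,1\}$. If all bonds are coherent, then $\sum_i d_i=nw$ for an integer $w$. We call the ring *idle* if $w=0$ and *on* if $w\neq0$.

On a coherent bond that does not fail, a site which is one state behind always advances. So the bond stays coherent, and $d_i$ changes by the difference of the advances of its two ends. Without faults, $w$ is conserved.

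Moreover, we can lift the states to integers $h_t(i)$, $i\in\mathbb Z$, with increments $d_i$. Then $h_t(i+\ell)=h_t(i)+nw$ and $h_{t+1}(i)\ge h_t(i\pm1)$. If $w\ne0$, this gives $h_{t+\ell}(0)\ge h_t(0)+n$. *The root of a ring that is on therefore fires in every $\ell$ fault-free steps.*

Call $t$ an *opportunity* if the root fires at $t$ and the preceding $2\ell$ steps had no fault.

**Lemma 1.** *At an opportunity $t$ one can choose, from the past alone, a ring bond leaving the root with the following property. Suppose that its failure at step $t$ is the only fault in $[t,t+2\ell)$. Then all bonds are coherent at time $t+2\ell$. If the ring was idle at $t$, it is on at $t+2\ell$.*

*Proof.* Trace back the cause of any firing in the ring after time $t-n$. The trace cannot reverse direction, because $n\ge3$. So the firing belongs to a wave that left the root and moved one site per step, either clockwise ($u_1,u_2,\dots$) or counterclockwise.

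Suppose that during $(t-n,t]$ a counterclockwise wave visits one of $u_1,\dots,u_n$, and a clockwise wave visits one of $u_{\ell-n},\dots,u_{\ell-1}$. Both waves passed through every $u_k$ with $n\le k\le\ell-n$. The clockwise passage time minus the counterclockwise one increases by $2$ with $k$. Since $\ell\ge4n$, it is negative at $k=n$ and positive at $k=\ell-n$. Some site would then fire twice within two steps, which is impossible.

After reversing the orientation if necessary, no counterclockwise wave visits $u_1,\dots,u_n$ during $(t-n,t]$. Choose the bond $u_0\to u_1$.

The site $u_1$ does not fire during $(t-n+1,t+n-1]$. A clockwise firing would have to come from the failed transmission, and a counterclockwise one has just been excluded. So $u_1$ rests throughout $[t,t+n-1]$. At time $t+n-1$ the root also rests, and their bond is coherent from then on.

If the ring was idle at $t$, the other bonds stay coherent. By time $t+n-1$, their $d_i$ gain $n-1$ in total, while $d_0$ goes from $-1$ to $0$. Thus $w=1$.

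Finally, suppose that $u_ju_{j+1}$, with $1\le j<\ell$, is incoherent at $t+2\ell$. It was then incoherent throughout $[t-2\ell,t+2\ell]$, so no wave crossed it. Hence $u_j$ fires only through clockwise waves, and none reaches it during $(t+j-n,t+j+n)$. So $u_j$ rests at $n+1$ consecutive times. Incoherence would force $u_{j+1}$ to remain in the states $2,\dots,n-2$ at all those times, which is impossible. ∎

To *use* an opportunity means to have exactly this failure if the ring is not on, and no fault if it is on. By Lemma 1, two used opportunities more than $2\ell$ steps apart, with no other faults, turn any ring on.

Since comparison between initial states is unavailable, we make all estimates uniform in the surroundings. A *circuit* is a finite set $A$ of sites together with a nonempty family of designated rings inside it. The circuit is *lit* when one of these rings is on. Its own coins are the stimuli at its sites and the failures of bonds with both ends in it.

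A *controller* chooses the initial state of $A$. At each step it may also stimulate any sites of $A$ other than the non-root sites of designated rings. It may use the past and independent randomness, but not the current or future coins of $A$. The rest of the network acts on $A$ as one such controller. Bounds valid for every controller can be restarted at stopping times.

We need the following *product rule*. Let $A_1,\dots,A_k$ be disjoint circuits. Let $E_i$ be an event about $A_i$ in a finite time interval, with probability at most $q_i$ under every controller. Then

$$\Pr(E_1\cap\dots\cap E_k)\le q_1\cdots q_k.\tag{3}$$

Indeed, let $v_i(t)$ be the largest conditional probability of $E_i$ that a controller can achieve, given the history of $A_i$. Given the past and the inputs entering the circuits at step $t$, the circuits move independently. So $\prod_i v_i(t)$ is a supermartingale, which gives (3).

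**Lemma 2.** *The following hold under every controller.*

*(i) Let the roots of two designated rings $O,O'$ be joined in the circuit by a path of length at most $D$, and let $O$ be on. With probability at least $\eta^2e^{-C\eta D}$, the ring $O'$ is on within $CD$ steps, and $O$ stays on until then.*

*(ii) From any state, a designated ring is on within $C$ steps with probability at least $c\lambda^2\eta^2$.*

*Proof.* We prescribe some coins at each step, as a function of the past, so as to make the event certain.

For (i), take a shortest path $x_0,x_1,\dots$ from the root of $O$ to that of $O'$. Prescribe no faults in the two rings, except when using opportunities of $O'$. Let $X$ be the largest index of a non-resting site on the path, with $X=-1$ if there is none.

Whenever $x_X$ is excited and is not the last site, prescribe that it transmits to $x_{X+1}$. Then $X$ increases and the new $x_X$ is excited. So the root of $O'$ fires within $D$ steps.

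As long as $x_X$ is not excited, $X$ cannot increase, and it drops at least once every $n$ steps until it equals $-1$. But $x_0$ fires every $\ell$ steps. Hence $x_X$ is excited within $n(D+1)+\ell$ steps.

The root of $O'$ therefore fires in every window of $CD$ steps, and we use two opportunities. The prescriptions cost a factor at least $1-C\eta$ per step, and at most two factors $\eta$.

For (ii), create the two opportunities by stimulating the root when it rests. ∎

We say that a circuit is *$(T,g)$-stable*, with $T\ge2$ an integer, if under every controller it has two properties.

- **Spreading.** If the circuit is lit at time $0$, then for each designated ring the following has probability at least $1/T$: the circuit is lit throughout $[0,T]$, and that ring is on at some time in $[0,T]$.
- **Memory.** The probability of being lit throughout $[0,T]$, but not throughout $[0,2T]$, is at most $e^{-g}$.

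Stability is preserved when $g$ is decreased, or when sites are added without new designated rings.

A stable circuit becomes *charged* when it has been lit at $T+1$ consecutive times. It *lapses* if it is unlit at the time following such a run. By memory and a union bound,

$$\Pr(\text{a lapse in }[0,U])\le Ue^{-g}.\tag{4}$$

A charged circuit stays lit until it lapses. The first stable circuits are small groups of rings.

**Lemma 3.** *Let $R=\lfloor\eta^{-1/(3d)}\rfloor$ and $\tau=\lceil1/\eta\rceil$, and fix $a>0$ depending only on $n$, the lattice and $p_0$. A connected circuit with at most $(2R+1)^d$ sites and $K=\lceil aR\rceil$ designated rings is $(\tau^4,cR)$-stable.*

*Proof.* Divide time into epochs of $\tau$ steps. Call a ring *missed* in an epoch if its root fires at least $\tau/(2\ell)$ times and the ring is not on at the end. We first show that this has probability at most $1-c$.

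Select firing times of the root greedily, more than $2\ell$ apart and at least $2\ell$ from the ends of the epoch. If the root fires $\tau/(2\ell)$ times, at least $2M$ are selected, where $M=\lceil\tau/(20\ell^2)\rceil$.

Consider the following alternative law for the faults. Choose one index uniformly in $\{1,\dots,M\}$ and one in $\{M+1,\dots,2M\}$. Use the corresponding selected times as opportunities, and allow no other fault. By Lemma 1, the ring is never missed under this law.

Condition on the stimuli at the root and on the controller's independent randomness. A possible history with $k\le2$ failures has probability at most $M^{-k}$ under the alternative law, and at least $c\eta^k$ under the true law. The likelihood ratio is bounded, which proves the claim.

Apply (3) to the individual rings and take a union bound over subsets. For a small constant $c_1$, the probability that more than $(1-c_1)K$ rings are missed is at most $e^{-cK}$. The number of failures in the whole circuit during an epoch is binomial with mean at most $C\eta^{-1/3}$. It exceeds $\eta^{-2/3}$ with probability at most $e^{-K}$.

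If $x$ fires at $t$ and the bond to a neighbour $y$ does not fail, then $y$ fires at some time in $[t-n+2,t+1]$. These windows are disjoint for different firings of $x$. So, in one epoch, $y$ fires at least as often as $x$, minus two, minus the number of failures of $x\to y$.

Suppose that one ring is on and fault-free throughout the epoch. Outside the two exceptional events above, every root fires at least

$$\tau/\ell-1-2(2R+1)^d-\eta^{-2/3}\ge\tau/(2\ell)$$

times. The epoch then ends in a *healthy* state, meaning that at least $c_1K$ rings are on.

Different rings are fault-free in an epoch independently, each with probability at least $c$. Thus the circuit stays lit and ends the epoch healthy with probability at least $c$ from a lit state. From a healthy state, this probability is at least $1-e^{-cK}$.

The interval $[0,\tau^4]$ contains $\tau^3$ epochs. The event in the memory property therefore has probability at most $(1-c)^{\tau^3}+2\tau^3e^{-cK}\le e^{-c'R}$.

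For spreading, Lemma 2 turns on the required ring within $CR^d$ steps, keeping the circuit lit, with probability at least $c\eta^2$. The circuit then stays lit for $\tau^4$ steps with probability at least $c$. The product exceeds $\tau^{-4}$. ∎

Next we join circuits. The idea that lifetimes multiply, because all parts must die together, comes from the contact process [9]. Here (3) takes the place of monotonicity.

**Lemma 4.** *Let $A_1,\dots,A_k$ be disjoint and $(T_i,g_i)$-stable, with $T_i\le T$. Let the circuit $A$ contain them, and let its designated rings be theirs. Join $i$ to $j$ if designated roots of $A_i$ and $A_j$ are connected in $A$ by a path of length at most $D$, where $D\ge1$. Suppose that this graph on the indices is connected. For a suitable constant $C_1\ge2$, put*

$$G=\sum_i g_i,\qquad U=\left\lceil (TGD/\eta)^{C_1}e^{C_1\eta D}\right\rceil .\tag{5}$$

*If $g_i\ge\max(1,4\ln U)$ for every $i$, then $A$ is $\big(U,\sum_i(g_i-2\ln U)\big)$-stable.*

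*Proof.* Suppose that $A_i$ is lit and is joined to $A_j$. Apply spreading in $A_i$, then Lemma 2, then spreading in $A_j$. This charges $A_j$ within $2T+CD$ steps with probability at least $\alpha=T^{-2}\eta^2e^{-C\eta D}$.

If $A$ is lit at time $0$, one of its parts is lit throughout its charging time with probability at least $1/T$. Follow a spanning tree of the index graph from this part, allowing $\lceil G/\alpha\rceil$ attempts for each edge. Allow one further batch of attempts to turn on any specified ring. The total time is at most

$$U_1=T+k\lceil G/\alpha\rceil(2T+CD).$$

Choose $C_1$ so that $U\ge(2TG+1)U_1$.

The procedure can fail only through a lapse, or through a batch in which the source is lit at every attempt and none succeeds. By (4), and since $k\le G\le U$, these events have total probability at most

$$ke^{-G}+kU^{-3}\le 2U^{-2}\le1/(2T).$$

So, with probability at least $1/(2T)$, all parts are charged and the specified ring has been on by time $U_1$, and $A$ is lit throughout $[0,U]$. This proves spreading.

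Now repeat the procedure in consecutive rounds of $U_1$ steps. The probability that $A$ is lit throughout $[0,U]$ and no round charges all the parts is at most $e^{-G}$. Once all have been charged, $A$ can become unlit by time $2U$ only if every part lapses. By (3) and (4), this has probability at most $\prod_i(2Ue^{-g_i})$. The sum of the two bounds is at most $\prod_i(U^2e^{-g_i})$. ∎

Percolation clusters contain many rings, but they are irregularly spaced, and a long stretch without rings is hard to cross. We handle this with a hierarchy that tolerates one defect at each level, in the manner of Gács [16].

Tile the lattice with boxes of a fixed large side $b$ (rhombi on the triangular lattice). Call a box *marked* if it shows the following fixed pattern. Its boundary sites are all connected to one another inside the box. One ring lies strictly inside and is joined to the boundary by a path from its root. The ring is a square of side $n$, or a hexagon of side $n$ with the path leaving radially from a corner. Boxes are marked independently, with probability at least some $c_2>0$.

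Take $a=c_2/(8b^d)$ in Lemma 3. For a large constant $N$, put

$$L_0=4R,\qquad L_{-1}=L_0/N,\qquad N_j=2^jN,\qquad L_j=N_jL_{j-1}.$$

A *$j$-segment* is a shortest path of length $L_j$ in the diluted lattice. For $j\ge1$ it consists of $N_j$ consecutive $(j-1)$-segments, its *children*.

A $0$-segment is *good* if the ball of radius $R$ about its midpoint contains at least $K$ rings of marked boxes. A $j$-segment is *good* if at most one child is bad.

The circuit of a good segment consists of its sites, except the last, and of all the balls just described. At level $0$ we designate $K$ of the rings. At higher levels we designate those of the good children. Circuits of different children are disjoint, because the path is a shortest one.

**Lemma 5.** *There is a constant $\kappa\in(0,1)$ such that, for $N$ large and then $\eta$ small, the circuit of every good $j$-segment is $(T,g)$-stable with*

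$$\ln T\le\kappa L_{j-1}/8,\qquad g\ge\kappa L_j .$$

*The probability that some bad $j$-segment starts at a given site is at most $\exp(-2^j)$.*

*Proof.* Choose $\kappa$ so that Lemma 3 gives $g=2\kappa L_0$ at level $0$. The bound on $T$ holds there, since $4\ln\tau\ll L_{-1}$. By induction, both ends of a good $j$-segment are within distance $NL_{j-1}$ of a designated root. For small $\eta$, the ratio $\ln(L_j/\eta)/L_{j-2}$ is as small as we wish, uniformly in $j\ge1$.

The good children of a good $j$-segment form at most two runs. Merge each run by Lemma 4, with $D\le2NL_{j-2}$. By (5),

$$\ln U\le C\kappa L_{j-2}=C\kappa L_{j-1}/N_{j-1}.$$

Then merge the runs, with $D\le3NL_{j-1}$. The new time $U'$ satisfies

$$\ln U'\le C\big(\ln U+\ln(L_j/\eta)+\eta NL_{j-1}\big)\le\kappa L_{j-1}/8 .$$

The hypotheses of Lemma 4 hold in both steps, since each child has $g\ge\kappa L_{j-1}$ and each run has $g\ge\kappa L_{j-1}/2$.

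Let $g_j$ be the resulting lower bound for $g$ at level $j$. Then

$$g_j\ge(N_j-1)\big(g_{j-1}-C\kappa L_{j-1}/N_{j-1}\big)-\kappa L_{j-1}.$$

So $g_j/L_j$ decreases by at most $C\kappa/N_{j-1}$ at each level. The total decrease is at most $2C\kappa/N\le\kappa$, which proves the first assertion.

For the second, fix $m$ sites. We bound the probability that they are the midpoints of $m$ distinct bad $0$-segments of one shortest path. In the bond model, first reveal all bonds between different boxes. Reveal the boxes containing the $m$ sites. Then repeatedly reveal a new box adjacent to a site already known to lie within distance $R/2$ of one of them. In the bond model, adjacency means through a present bond.

The $m$ balls of radius $R/2$ are disjoint and contain at least $mR/2$ sites. So at least $mR/(4b^d)$ further boxes are revealed. Each is marked independently of what was seen before. Each marked one supplies a new ring within distance $R/2+1+b^d\le R$ of one of the $m$ sites. By the binomial tail bound, the probability of finding at most $m(K-1)$ rings is at most $e^{-cmR}$.

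A bad $j$-segment has two bad children, and so contains $m=2^j$ bad $0$-segments arranged in a binary tree. Given its starting site, the logarithm of the number of possible positions of their midpoints is at most

$$\sum_{i=0}^{j}2^{j-i+1}d\,\ln(2L_i+1)\le C2^j\ln(NR).$$

For large $R$, the union bound is below $\exp(-2^j)$. ∎

Note that $\ln L_j=O(j^2)$ for fixed $\eta$. Hence $\exp(-2^j)$ decays faster than every power of $L_j$, and $L_{j+1}=L_j^{1+o(1)}$.

To turn lifetimes into activity, fix the bonds and, for a $(T,g)$-stable circuit, put

$$\beta(A)=\limsup_{t\to\infty}\Pr\big(A\text{ is not lit throughout }[t,t+T^4]\big).$$

**Lemma 6.** *(i) If $\ln T\le\Gamma/10$ and $g\ge4\Gamma$, then $\beta(A)\le1/4$ for all $r$ below a threshold depending only on $\eta$, $n$ and the lattice.*

*(ii) Let $A'\subset A$ be $(T',g')$-stable, with its designated rings among those of $A$. If $T'\le T$ and $g'\ge8\ln T$, then $\beta(A')\le\beta(A)+C/T$.*

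*Proof.* (i) By Lemma 2(ii) and spreading, each period of $T+C$ steps charges $A$ with probability at least $c\lambda^2\eta^2/T$. Since $T\le r^{-1/10}$, this happens during $[t-r^{-3},t]$ with probability tending to one. By (4), a lapse in $[t-r^{-3},t+T^4]$ has probability $O(r)$.

(ii) If $A$ is lit, spreading in $A$ and then in $A'$ charges $A'$ within $2T$ steps with probability at least $T^{-2}$. So the probability that $A$ is lit throughout $[t-T^4,t]$ without $A'$ being charged is at most $e^{-T/3}$. A lapse of $A'$ in $[t-T^4,t+T'^4]$ has probability at most $2T^{-4}$. ∎

From now on, constants may also depend on $\eta$ and $\varepsilon$. A lit circuit contains a root that fires within $\ell$ steps with probability at least $1/2$. Suppose that, with probability at least $P$ over the bonds, some circuit with $\beta\le1/2$ lies within lattice distance $\rho\ge1$ of the origin. Translation invariance and Fatou's lemma then give

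$$F(r)\ge cP\rho^{-d}.\tag{6}$$

For large $s$, let $J$ be the largest index with $L_J\le s^{\varepsilon/(4d)}$. Let $\mathcal G_s$ be the event that all $J$-segments starting within lattice distance $s$ of the origin are good. By Lemma 5, $1-\mathbb P(\mathcal G_s)$ decays faster than every power of $s$.

**Lemma 7.** *Let $s$ be large, and suppose that $\mathcal G_s$ holds and $|\mathcal C|\ge s$. Then $\mathcal C$ contains a $(T,g)$-stable circuit $A^*$ with*

$$\ln T\le\kappa L_J/8,\qquad g\ge s^{1-\varepsilon/3}.$$

*It contains the circuit of any prescribed $J$-segment starting at the origin, with its designated rings. If $|\mathcal C|=s$, every site of $\mathcal C$ is within distance $12L_J$ of a designated root.*

*Proof.* Take a connected set of $s$ sites containing the origin. In it choose a maximal family $x_1=0,x_2,\dots,x_k$ at mutual distances greater than $10L_J$. Then $k\ge s/(21L_J)^d\ge s^{1-\varepsilon/3}$.

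The cluster has more than $(2L_J+1)^d$ sites, so a $J$-segment starts at each $x_i$. These segments are good and their circuits are disjoint. By maximality and connectedness, they satisfy the linking condition of Lemma 4 with $D=25L_J$, after connecting paths are included.

Equation (5) gives $\ln U\le25C_1\eta L_J+o(L_J)\le\kappa L_J/8$. Lemma 4 then gives $g\ge k\cdot\frac34\kappa L_J\ge k$. The last assertion follows from maximality. ∎

We can now prove (b). Take $s=\lceil\Gamma^{1+\varepsilon}\rceil$ and write $\pi=\pi_p(s)\ge\Gamma^{-1/\varepsilon}$. Let $j_0$ be the least index with $\sum_{j\ge j_0}\exp(-2^j)\le\pi/4$. Then $2^{j_0}\le C\ln(2/\pi)$. It follows that $L_{j_0}\le C\pi^{-\varepsilon/d}$, and that $j_0\le J$ for small $r$.

With probability at least $\pi/2$, three things hold together: $|\mathcal C|\ge s$, the event $\mathcal G_s$, and the goodness of every $j$-segment from the origin with $j_0\le j\le J$. Fix a $J$-segment from the origin. Its initial pieces and Lemma 7 give nested circuits

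$$A_{j_0}\subset A_{j_0+1}\subset\dots\subset A_J\subset A^* .$$

For small $r$, the circuit $A^*$ has $\ln T\le\Gamma/10$ and $g\ge4\Gamma$. So $\beta(A^*)\le1/4$ by Lemma 6(i).

Lemmas 5 and 7 allow us to apply Lemma 6(ii) to each inclusion. By (5), the times are at least squared at each level, starting from $\tau^4$. The errors therefore sum to at most $1/4$, and $\beta(A_{j_0})\le1/2$. Equation (6), with $\rho=2L_{j_0}$, gives $F\ge c\pi^{1+\varepsilon}$. This proves (b).

For (c) we concatenate clusters, following Kunz and Souillard [17]. With probability at least $s^{-3}/2$, the cluster has exactly $s$ sites and $\mathcal G_s$ holds. It is then a stable circuit as in Lemma 7. Its designated rings lie strictly inside marked boxes, so they avoid the sites of extreme first coordinate. Call a finite cluster with these properties *admissible*. By translation invariance, with probability at least $s^{-4}/2$ the origin is the lexicographically least site of an admissible cluster.

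Arrange $k$ admissible clusters in a row. Place the least site of each three steps to the right of the greatest site of the previous one, and join them by a straight path. The designated rings remain rings, and each piece remains stable, because its controller may stimulate the sites where new bonds are attached.

Each junction changes the percolation weight by a factor at least $c$, and different sequences give different clusters. So $\mathcal C$ is such a chain with probability at least $(cs^{-4})^k$.

Take $k=B^i$, and apply Lemma 4 in $i$ stages, merging groups of $B$ consecutive pieces with $D=25L_J$. By (5), the time after stage $j$ satisfies $\ln T\le C_2^{\,j}s^{\varepsilon/2}$ for a constant $C_2$, once $s$ is large. Choose the integer $B\ge2C_2$. The relative loss in $g$ at stage $j$ is then at most $C2^{-j}s^{\varepsilon-1}$.

For large $s$, the chain is thus stable with $g=ks^{1-\varepsilon/3}/2$ and $\ln T\le g/(40B)$. Given small $r$, choose $i$ so that $4\Gamma\le g\le4B\Gamma$. Lemma 6(i) and (6) give

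$$F(r)\ge c\,(ks)^{-d}(cs^{-4})^k,\qquad k\le8B\,\Gamma s^{-1+\varepsilon/3}.$$

Hence $\limsup_{r\to0}\ln F/\ln r\le Cs^{-1+\varepsilon/3}\ln s\le s^{-1+\varepsilon}$. This completes the proof of the theorem. ∎

Both loops and failures are needed for the logarithmic law. On a tree, waves cannot turn back, so each stimulus fires a given site at most once. The same counting bound holds on a lattice started from rest when $\eta=0$. All bonds then stay coherent and all winding numbers stay zero. The states lift to a global height function, whose maximum can reach a new firing value only through a stimulus.

In both cases $F(r)\le\pi_p(s)+rs$ for every $s$. On the critical triangular lattice with $\eta=0$, this gives $F\le r^{5/96-o(1)}$. An arbitrarily small positive failure probability changes this power-law bound into the law (1).

The theorem has limits. The constant $\eta_0$ is very small, and we do not locate the transition when failures are frequent. The laws are asymptotic and say nothing quantitative about the 10%–90% range. Above $p_c$ we control the level of activity, through (2), but not the small increment caused by a weak stimulus. We therefore compare the dynamic range at $p_c$ only with the range below $p_c$.

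For sensory tissue, the result suggests a form of recruitment that needs no spread of activation thresholds. All elements here are identical. What varies is the size of the electrically coupled cluster, and re-entry converts this size into an exponentially long memory. The mechanism has a clear signature. After the stimulus is removed, large clusters containing loops should keep firing, with the logarithm of the duration growing nearly in proportion to their size. Cutting the loops should remove both the after-discharge and the logarithmic response.

Stevens' and Fechner's descriptions can thus belong to the same excitable medium. With rare transmission failures, power laws bound its response below the percolation threshold, and their exponents fall to zero as the threshold is approached. At the threshold, the response is governed by the logarithm of the stimulus.

**References**

[1] S. S. Stevens, *Psychophysics* (Wiley, New York, 1975).

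[2] M. Copelli, A. C. Roque, R. F. Oliveira and O. Kinouchi, Phys. Rev. E **65**, 060901 (2002).

[3] O. Kinouchi and M. Copelli, Nature Physics **2**, 348 (2006); arXiv:q-bio/0601037.

[4] D. B. Larremore, W. L. Shew and J. G. Restrepo, Phys. Rev. Lett. **106**, 058101 (2011).

[5] L. L. Gollo, O. Kinouchi and M. Copelli, PLoS Comput. Biol. **5**, e1000402 (2009); O. Kinouchi *et al.*, arXiv:2006.11254.

[6] A. J. Noest, Phys. Rev. Lett. **57**, 90 (1986).

[7] T. Vojta and M. Y. Lee, Phys. Rev. Lett. **96**, 035701 (2006); M. Y. Lee and T. Vojta, Phys. Rev. E **79**, 041112 (2009).

[8] R. Durrett, *Unusual properties of contact processes on percolated graphs*, arXiv:2403.18592.

[9] T. Mountford, J.-C. Mourrat, D. Valesin and Q. Yao, Stochastic Process. Appl. **126**, 1974 (2016); B. Schapira and D. Valesin, Probab. Theory Relat. Fields **169**, 871 (2017).

[10] R. Durrett and C. Neuhauser, Ann. Appl. Probab. **1**, 189 (1991).

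[11] P. Lam and O. Nguyen, *Supercriticality of the SIRS on random networks*, arXiv:2604.28150.

[12] M. Aizenman and D. J. Barsky, Commun. Math. Phys. **108**, 489 (1987); G. Grimmett, *Percolation*, 2nd ed. (Springer, Berlin, 1999).

[13] H. Kesten, Commun. Math. Phys. **109**, 109 (1987); S. Smirnov and W. Werner, Math. Res. Lett. **8**, 729 (2001); G. F. Lawler, O. Schramm and W. Werner, Electron. J. Probab. **7**, no. 2 (2002).

[14] D. J. Barsky and M. Aizenman, Ann. Probab. **19**, 1520 (1991); R. Fitzner and R. van der Hofstad, Electron. J. Probab. **22**, no. 43 (2017).

[15] J. M. Greenberg and S. P. Hastings, SIAM J. Appl. Math. **34**, 515 (1978); R. Durrett and D. Griffeath, Experiment. Math. **2**, 183 (1993).

[16] P. Gács, J. Comput. System Sci. **32**, 15 (1986).

[17] H. Kunz and B. Souillard, J. Stat. Phys. **19**, 77 (1978).
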